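# Kernel Interpolation in Fixed Dimension Follows the Gaussian Risk Formula up to an Exponentially Small Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods that interpolate noisy labels in fixed dimension are inconsistent, yet their test error is often only slightly above the noise level. Mallinar et al. predicted its exact value. If the kernel eigenvalues decay as $j^{-\alpha}$ and the noise variance is $\sigma^2$, the risk should tend to $\alpha\sigma^2$. For the Laplace kernel and ReLU neural tangent kernels on the sphere $\mathbb S^d$, this is an excess risk of $\sigma^2/d$. The prediction treats the kernel eigenfunctions as independent Gaussians, which they are not, and existing bounds for the actual kernels do not determine even its order in $d$. We prove that the prediction is correct up to an error exponentially small in $d$, when the sample size tends to infinity with $d$ fixed. The result holds for every exponent $\alpha>1$ in all sufficiently large dimensions, and the formula for the noise term holds uniformly in the ridge parameter. The proof uses the sharp Sobolev inequality on the sphere to show that the posterior variance of the associated Gaussian process concentrates. It then removes the ridge through a bound on the inverse moments of the Gram matrix. An example on the circle shows that some error term is necessary.

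## 1 Introduction

Predictors that fit noisy training data exactly can still generalize [1]. For standard kernels, how well they do so depends on the input dimension. In any fixed dimension, minimum-norm interpolation with the Laplace kernel or a ReLU neural tangent kernel (NTK) is inconsistent [2, 3, 4, 5]. In experiments, however, the excess risk levels off at a small constant. Mallinar et al. [6] named this behavior *tempered overfitting*.

They also predicted the constant. Using a risk formula from statistical physics [7, 8, 9, 10], they found that a spectrum $\gamma_j\sim bj^{-\alpha}$ should give limiting risk $\alpha\sigma^2$. On $\mathbb S^d\subset\mathbb R^{d+1}$, the Laplace kernel and ReLU NTKs have $\alpha=1+1/d$, so the cost of interpolating noise should be $\sigma^2/d$. The underlying formula replaces the eigenfunctions by independent Gaussian variables. This replacement has been justified when the sample size $n$ is polynomial in $d$ [11, 12]. When $n\to\infty$ with $d$ fixed, the relevant eigenfunctions are spherical harmonics of unbounded degree, whose higher moments diverge, and the validity of the formula has been questioned [13]. In this regime the known lower bounds do not give the predicted dependence on $d$ [5], and the upper bound of [13] grows with $n$.

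We show that the prediction holds for the actual kernels, with an exponentially small error. Our contributions are as follows:

- Proving that, for dot-product kernels on $\mathbb S^d$ with any power-law exponent $\alpha>1$, the Gaussian formula gives the noise term of kernel ridge regression as $n\to\infty$, up to an error exponentially small in $d$. The bound is uniform in the ridge parameter, including zero. The same holds for Sollich's formula [7] for Gaussian process learning curves.
- Proving that interpolation with the Laplace kernel or a deep ReLU NTK has asymptotic excess risk $\sigma^2(1/d+O(e^{-cd}))$. This holds for every target in $H^{1/2}(\mathbb S^d)$, and so for every Lipschitz target.
- Establishing two estimates that replace the assumption of independent features: concentration of the posterior variance, and a bound on the inverse moments of the Gram matrix.

## 2 Background

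### 2.1 Kernel Regression and Gaussian Conditioning

Let $x_0,x_1,\dots,x_n$ be independent and uniform on $\mathbb S^d$, with $x_0$ the test point. The labels are $y_i=f^*(x_i)+\xi_i$. The noise variables $\xi_i$ are i.i.d., independent of the inputs, and have mean zero and variance $\sigma^2$. For a kernel $k$, let $K=[k(x_i,x_j)]_{i,j=1}^n$ and $k_0=[k(x_i,x_0)]_{i=1}^n$. Kernel regression with ridge $\varrho\ge0$ predicts

$$\hat f(x_0)=\sum_{i=1}^n w_iy_i,\qquad w=(K+\varrho I)^{-1}k_0 .$$

For $\varrho=0$, this is the minimum-norm interpolant. The expected risk is

$$\mathbb E(\hat f(x_0)-y_0)^2=\sigma^2+\sigma^2\,\mathbb E\|w\|^2+\mathbb E\Big(f^*(x_0)-\sum_{i=1}^n w_if^*(x_i)\Big)^2. \tag{1}$$

We call $\mathbb E\|w\|^2$ the *noise term* and the last summand the *bias*. The same weights give the posterior mean of a Gaussian process with covariance $k$ observed with noise variance $\varrho$. Its posterior variance at $x_0$ is $k(x_0,x_0)-k_0^\top w$.

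### 2.2 Dot-Product Kernels on the Sphere

All norms $\|\cdot\|_q$ refer to the uniform probability measure. Let $Z_\ell(x,y)$ be the kernel of the orthogonal projection onto spherical harmonics of degree $\ell$. Their dimension $N_\ell=Z_\ell(x,x)$ is nondecreasing in $\ell$. The polynomials of degree at most $\ell$ on the sphere form a space of dimension

$$M_\ell=N_0+\dots+N_\ell\sim 2\ell^d/d!\qquad(\ell\to\infty).$$

A dot-product kernel has the form $k=\sum_\ell\mu_\ell Z_\ell$. We write $\gamma_1\ge\gamma_2\ge\cdots$ for its eigenvalues, in which $\mu_\ell$ is repeated $N_\ell$ times. If $f_\ell$ denotes the degree-$\ell$ component of $f$, then $H^{1/2}(\mathbb S^d)$ consists of the functions with $\sum_\ell(1+\ell)\|f_\ell\|_2^2<\infty$.

### 2.3 The Gaussian Risk Formula

Let $\kappa>0$ solve $\sum_j\gamma_j/(\gamma_j+\kappa)+\varrho/\kappa=n$. The Gaussian model [7, 8, 9, 10] predicts a mean posterior variance of $n\kappa-\varrho$, and

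$$1+\mathbb E\|w\|^2\approx\frac{n}{n-\sum_j\gamma_j^2/(\gamma_j+\kappa)^2}.$$

When $\gamma_j\sim bj^{-\alpha}$, the natural unit for the ridge is

$$\tau_n=b\,I_\alpha^\alpha\,n^{1-\alpha},\qquad I_\alpha=\int_0^\infty\frac{dt}{1+t^\alpha}=\frac{\pi/\alpha}{\sin(\pi/\alpha)} .$$

Set $\varrho=\lambda\tau_n$ and let $n\to\infty$. Then $n\kappa/\tau_n$ tends to $v_*(\lambda)\ge1$ and the predicted noise term tends to $V_*(\lambda)$, where

$$v_*-v_*^{1-1/\alpha}=\lambda,\qquad V_*(\lambda)=v_*'(\lambda)-1=\frac{\alpha-1}{\alpha v_*(\lambda)^{1/\alpha}-\alpha+1}. \tag{2}$$

In particular $V_*(0)=\alpha-1$, which gives the prediction of [6, Theorem 3.1(b)]. We use (2) only as the definition of $v_*$ and $V_*$.

## 3 Theoretical Characterization

### 3.1 Kernel Model

The notation is collected in Appendix F. We allow different constants for even and odd degrees, because deep ReLU kernels require this.

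**Assumption 3.1** (Power-law spectrum). The kernel is $k=\sum_\ell\mu_\ell Z_\ell$ with every $\mu_\ell>0$. For some $\alpha>1$, the sequence $\ell^{\alpha d}\mu_\ell$ has a positive finite limit along even $\ell$ and another along odd $\ell$. The ratio of these limits lies in $[1/B,B]$, where $B\ge1$.

This implies $\gamma_j\sim bj^{-\alpha}$ for some $b>0$ (Appendix A). Every $\alpha>1$ occurs in every dimension. For example, the Sobolev kernel with $\mu_\ell=(1+\ell(\ell+d-1))^{-\alpha d/2}$ satisfies the assumption with $B=1$.

With ridge $\varrho=\lambda\tau_n$, we study the noise term and the normalized learning curve,

$$V_n(\lambda)=\mathbb E\|w\|^2,\qquad \bar v_n(\lambda)=\lambda+\tau_n^{-1}\,\mathbb E\big[k(x_0,x_0)-k_0^\top w\big].$$

The bounds depend on the kernel through

$$Q=\frac{6B\alpha}{\alpha-1}.$$

Throughout, we fix an arbitrary $A>1$, assume $\alpha\le A$, and set $d_0(A)=32\lceil14A\rceil^2$. The letter $C$ denotes constants that depend only on $A$.

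### 3.2 The Noise Term Follows the Gaussian Formula

The starting point is the identity $\bar v_n'=1+V_n$. We first determine $\bar v_n$ at positive ridge (Section 3.4). We then bound its second derivative (Section 3.5), which lets us differentiate the approximation and extend it to $\lambda=0$. Appendix D combines the two steps.

**Theorem 3.2.** *Suppose Assumption 3.1 holds with $\alpha\le A$, and let $d\ge d_0(A)$. Then*

$$\limsup_{n\to\infty}\ \sup_{\lambda\ge0}\left(\big|V_n(\lambda)-V_*(\lambda)\big|+\Big|\frac{\bar v_n(\lambda)}{v_*(\lambda)}-1\Big|\right)\le C\,Q^4e^{-d/(96A)} .$$

The kernel and the dimension are held fixed in this limit. The Gaussian formula is not exact in every dimension: Appendix E.3 gives a kernel on the circle with $V_*(0)=1$ and $V_n(0)\to2/3$.

### 3.3 Laplace and ReLU Kernels Have Excess Risk $\sigma^2/d$

Let $\mathcal R_n$ denote the risk (1) of the interpolant. To pass from Theorem 3.2 to $\mathcal R_n$, we show that the bias vanishes. Rotation invariance splits the bias into contributions from individual degrees, and this lets us treat targets far outside the reproducing kernel Hilbert space (RKHS). The proofs are in Appendix E.

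**Theorem 3.3.** *Under the hypotheses of Theorem 3.2, for every $f^*\in H^{1/2}(\mathbb S^d)$,*

$$\limsup_{n\to\infty}\big|\mathcal R_n-\alpha\sigma^2\big|\le C\,\sigma^2Q^4e^{-d/(96A)} .$$

For the kernels below, $Q$ is of order $d$. The error is therefore exponentially small even relative to the excess risk.

**Corollary 3.4.** *Let $k$ be the Laplace kernel $e^{-\|x-y\|/h}$ with any fixed $h>0$, or the NTK of a fully connected ReLU network of depth at least three, as defined in [14]. For $d\ge d_0(2)$ and $f^*\in H^{1/2}(\mathbb S^d)$,*

$$\limsup_{n\to\infty}\Big|\mathcal R_n-\sigma^2-\frac{\sigma^2}{d}\Big|\le C'\sigma^2e^{-d/200},$$

*where $C'$ is absolute for the Laplace kernel and depends only on the depth for the NTK. For the random-feature (NNGP) kernels of the same networks, the statement holds with $3\sigma^2/d$ in place of $\sigma^2/d$.*

### 3.4 The Posterior Variance Satisfies the Fixed-Point Equation

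The usual derivation of (2) needs independent features for one purpose, which is to show that the posterior variance concentrates. We obtain this concentration from the geometry of the sphere.

By the Efron–Stein inequality, the fluctuations are controlled by $n\|g\|_4^4$, where $g$ is the posterior covariance with the test point. For a polynomial $g$ of degree $\ell$, the elementary bound is $\|g\|_4^4\le M_\ell\|g\|_2^4$. At the relevant degrees $M_\ell\approx n$, and this bound allows fluctuations of order one. The sharp Sobolev inequality of Lieb and Beckner [15, 16] improves it by a factor of about $(16/27)^{d/2}$. This factor is the source of the exponential accuracy. The proof is in Appendix B.

**Proposition 3.5.** *There is $\varepsilon_0\in(0,1/2]$, depending only on $A$, with the following property. Suppose Assumption 3.1 holds with $\alpha\le A$, and that $\varepsilon:=(Qe^{-d/8})^{1/12}\le\varepsilon_0$. Then, for all sufficiently large $n$,*

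$$\sup_{\varepsilon\le\lambda\le2/\varepsilon}\big|\bar v_n(\lambda)-v_*(\lambda)\big|\le C\varepsilon^2 .$$

### 3.5 The Gram Matrix Has Few Small Eigenvalues

In fixed dimension, a large sample contains pairs of points much closer than the typical spacing. These pairs prevent a useful lower bound on the least eigenvalue of the Gram matrix. We count the small eigenvalues instead.

We compare $k$ with polynomial projection kernels and split their Gram matrices into large and small entries. The large entries form small clusters, on which we construct interpolating polynomials. The small entries are controlled by a matrix moment inequality. The proof is in Appendix C.

**Proposition 3.6.** *Let $K_+=[k(x_i,x_j)]_{i,j=0}^n$. Under the hypotheses of Theorem 3.2, for all sufficiently large $n$,*

$$\frac1{n+1}\,\mathbb E\operatorname{tr}(K_+/\tau_n)^{-6}\le CQ^6 .$$

## 4 Related Works

The closest work is that of Mallinar et al. [6], who derived the value $\alpha\sigma^2$ from the Gaussian formula and tested it on spheres. Zhou et al. [17] developed the consequences of that formula further. Rigorous versions are known for features with independent coordinates or strong concentration properties [18], and tempered overfitting is known up to constants for sub-Gaussian features [19]. For dot-product kernels, precise results cover sample sizes polynomial in the dimension [11, 12]. Our regime is the opposite one, since $n$ tends to infinity first.

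For actual kernels in fixed dimension, inconsistency was proved by Rakhlin and Zhai [2], Buchholz [3], Beaglehole et al. [4] and Haas et al. [5]. Haas et al. remark that their techniques, like those of [2, 3], do not readily give the dependence on $d$. Barzilai and Shamir [13] bound the noise term by a power of $n$ whose exponent vanishes as $\alpha\to1$. For large $d$, Theorem 3.2 gives upper and lower bounds that agree to exponential accuracy.

Several of our tools are standard. The leave-one-out identities for kriging appear in [20]. The derivation of a fixed-point equation by rank-one updates follows Silverstein and Bai [21]. Bounding leave-one-out quantities by the effective dimension is in the spirit of [22]. Sollich [7] added an auxiliary term to the prior precision in his heuristic derivation, and we use the same perturbation as a regularizer. The new steps are the use of the sharp Sobolev constant to prove concentration and the eigenvalue count behind Proposition 3.6.

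## 5 Discussion

We have shown that the Gaussian formula gives the cost of interpolating noise on $\mathbb S^d$ up to an error exponentially small in $d$. In particular, the $1/d$ law holds for the Laplace kernel and deep ReLU NTKs, with the predicted constant.

We have not optimized the constants, and $d_0(A)$ is far larger than the dimensions used in the experiments of [6]. We also do not quantify how large $n$ must be, or show that $V_n(0)$ converges for fixed $d$. Our results locate all of its limit points. Rotation invariance is used at several steps, and extending the law to nonuniform densities and other manifolds remains open.

## A Preliminary Estimates

In the appendices, "for large $n$" refers to a threshold that may depend on the kernel, $d$ and $A$. All $o(1)$ terms refer to $n\to\infty$.

### A.1 Normalization

By Assumption 3.1, $\mu_\ell M_\ell^\alpha$ has limits $b_+$ and $b_-$ along even and odd degrees. Each parity accounts for asymptotically half of $M_\ell$. The number of eigenvalues above $\kappa$ is therefore asymptotic to $(b/\kappa)^{1/\alpha}$ as $\kappa\to0$, where $b^{1/\alpha}=(b_+^{1/\alpha}+b_-^{1/\alpha})/2$. Hence $\gamma_j\sim bj^{-\alpha}$, and comparison with an integral gives

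$$\sum_j\frac{\gamma_j}{\gamma_j+\kappa}\sim I_\alpha(b/\kappa)^{1/\alpha}\qquad(\kappa\to0). \tag{3}$$

We have $b_\pm/b\in[1/B,B]$ and $1\le I_\alpha^\alpha\le(\alpha/(\alpha-1))^\alpha\le e\alpha/(\alpha-1)$. Thus both limit points of $\mu_\ell M_\ell^\alpha/(bI_\alpha^\alpha)$ lie in $[2/Q,Q/2]$.

**From now on we divide $k$ by $\tau_n$**, keeping the symbols $k$, $\mu_\ell$, $\gamma_j$ and $K_+$. The ridge becomes $\lambda$, and the weights $w$ are unchanged. By the previous paragraph and the positivity of all eigenvalues, there is $\ell_0$, independent of $n$, such that

$$n\mu_\ell\le Q\Big(\frac n{M_\ell}\Big)^\alpha,\qquad n\min_{j\le\ell}\mu_j\ge\frac1Q\Big(\frac n{M_\ell}\Big)^\alpha\qquad(\ell\ge\ell_0). \tag{4}$$

Applying (3) with $\kappa=s\tau_n/n$ gives

$$\Psi_n(s):=\sum_j\frac{\gamma_j}{s+n\gamma_j}=(1+o(1))\,s^{-1/\alpha}\quad\text{uniformly for }0<s\le k(x,x). \tag{5}$$

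The convergence is uniform because $\kappa=O(1/n)$ on this range. The normalized diagonal $k(x,x)$ does not depend on $x$ and tends to infinity.

### A.2 Leave-One-Out Identities

Let $\phi(x)=(\sqrt{\gamma_j}\,\psi_j(x))_j$, where the $\psi_j$ are orthonormal eigenfunctions. Write $\phi_i=\phi(x_i)$ and $\Sigma=\mathbb E\phi_0\phi_0^\top=\operatorname{diag}(\gamma_j)$. The posterior variance at $x_0$ given $m$ sample points is

$$u_m(\lambda)=\min_{z\in\mathbb R^m}\Big\{\Big\|\phi_0-\sum_{i=1}^mz_i\phi_i\Big\|^2+\lambda\|z\|^2\Big\}.$$

It is nondecreasing in $\lambda$ and cannot increase when points are added. By rotation invariance, its conditional law given $x_0$ does not depend on $x_0$.

For $\lambda>0$, the posterior covariance given $x_1,\dots,x_n$ is $\phi(x)^\top R\,\phi(y)$, where

$$R=\Big(I+\lambda^{-1}\sum_{i=1}^n\phi_i\phi_i^\top\Big)^{-1}.$$

Since every $\mu_\ell$ is positive and the points are almost surely distinct, $K_+$ is almost surely invertible. For $\lambda\ge0$, put $\Theta=(K_++\lambda I)^{-1}$ and $v=\lambda+u_n(\lambda)$, so that $\bar v_n=\mathbb Ev$. Block inversion gives

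$$v=1/\Theta_{00},\qquad(1,-w)=v\,\Theta e_0 . \tag{6}$$

Differentiating in $\lambda$, we obtain

$$v'=v^2(\Theta^2)_{00}=1+\|w\|^2,\qquad v''=2v^3\big((\Theta^2)_{00}\big)^2-2v^2(\Theta^3)_{00}. \tag{7}$$

By Cauchy–Schwarz, $((\Theta^2)_{00})^2\le\Theta_{00}(\Theta^3)_{00}$. Hence $-2v^2(\Theta^3)_{00}\le v''\le0$.

### A.3 Moments of the Posterior Variance

**Lemma A.1.** *For large $n$, all $\lambda\ge0$ and all $m\ge n/3$, we have $\mathbb E\,u_m(\lambda)^{12}\le C(1+\lambda)^{12}$.*

*Proof.* Let $r=\lceil13A\rceil$ and $p=\lfloor m/r\rfloor$, so that $p+1\ge n/(3r)$. Let $G$ be the Gram matrix of $x_0,\dots,x_p$, and let $1+\lambda\le s\le k(x,x)$. By (6) and exchangeability,

$$\mathbb E\frac{u_p(s)}{u_p(s)+s}=\frac{\mathbb E\operatorname{tr}G(G+sI)^{-1}}{p+1}\le\sum_j\frac{\gamma_j}{s+(p+1)\gamma_j}\le3r\Psi_n(s)\le6r\,s^{-1/\alpha}.$$

The first inequality is Jensen's inequality for the concave map $X\mapsto\operatorname{tr}X(X+sI)^{-1}$. We apply it to $\sum_{i=0}^p\phi_i\phi_i^\top$, which has the same nonzero eigenvalues as $G$.

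Since $u_p(\lambda)\le u_p(s)$, Markov's inequality gives $\mathbb P(u_p(\lambda)>s)\le12r\,s^{-1/\alpha}$. This also holds for $s>k(x,x)$, where the probability is zero. By rotation invariance, it holds conditionally on $x_0$.

Now choose $r$ disjoint groups of $p$ sample points. If $u_m(\lambda)>s$, then the posterior variance given each group exceeds $s$. These $r$ events are independent given $x_0$. Therefore $\mathbb P(u_m(\lambda)>s)\le(12r)^rs^{-13}$ for $s\ge1+\lambda$. Integrating this tail proves the lemma. ∎

## B Fixed-Point Equation Proof

For $0<\omega\le1$, let $k^\omega$ be the damped kernel with eigenvalues

$$\mu_\ell^\omega=\frac{\mu_\ell}{1+\omega n\mu_\ell}.$$

Its feature map is $(I+\omega n\Sigma)^{-1/2}\phi$, and we write $\|\cdot\|_\omega$ for its RKHS norm. For large $n$, (5) gives

$$k^\omega(x,x)\le\Psi_n(1)/\omega\le2/\omega. \tag{8}$$

Throughout this appendix $\lambda>0$. The analogue of $v$ for the damped kernel is

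$$v^\omega=\lambda+\phi_0^\top(R^{-1}+\omega n\Sigma)^{-1}\phi_0 . \tag{9}$$

We show that $v^\omega$ concentrates, derive an equation for its mean, and then remove the damping.

### B.1 Concentration

We use the sharp Sobolev inequality on the sphere [15, 16] with exponent four. For $g=\sum_\ell g_\ell$, it states that

$$\|g\|_4^2\le\sum_{\ell\ge0}\beta_\ell\|g_\ell\|_2^2,\qquad\beta_\ell=\frac{\Gamma(d/4)\,\Gamma(\ell+3d/4)}{\Gamma(3d/4)\,\Gamma(\ell+d/4)} . \tag{10}$$

As $\ell\to\infty$,

$$\frac{\beta_\ell^2}{M_\ell}\longrightarrow\delta_d:=\frac{d!\,\Gamma(d/4)^2}{2\,\Gamma(3d/4)^2}.$$

Stirling's formula gives $\delta_d\sim\frac32\sqrt{2\pi d}\,(16/27)^{d/2}$ as $d\to\infty$. Since $\sqrt{16/27}<e^{-1/4}$, we have $\delta_d\le Ce^{-d/4}$.

**Lemma B.1.** *For large $n$, all $\lambda>0$ and all $\omega\in(0,1]$,*

$$\operatorname{Var}(v^\omega)\le\frac{8\delta_dQ^2}{\omega^4\lambda^2}.$$

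*Proof.* We first claim that, for large $n$,

$$\sqrt n\,\beta_\ell\mu_\ell^\omega\le\sqrt{2\delta_d}\,Q/\omega\qquad\text{for every }\ell. \tag{11}$$

For all $\ell$ beyond a threshold independent of $n$, we have both (4) and $\beta_\ell^2\le2\delta_dM_\ell$. The left side of (11) is then at most

$$\sqrt{2\delta_d}\,(M_\ell/n)^{1/2}\min\{1/\omega,\ Q(n/M_\ell)^\alpha\}.$$

Use the first term of the minimum when $M_\ell\le n$, and the second otherwise. For the finitely many remaining degrees, the left side of (11) is at most $\beta_\ell/(\omega\sqrt n)$, which suffices for large $n$. This proves the claim.

Since $\|g\|_\omega^2=\sum_\ell\|g_\ell\|_2^2/\mu_\ell^\omega$, inequalities (10) and (11) give

$$n\|g\|_4^4\le2\delta_d(Q/\omega)^2\|g\|_\omega^4 . \tag{12}$$

Let $\mathcal C$ be the posterior covariance under $k^\omega$ given $x_2,\dots,x_n$, and let $g=\mathcal C(x_0,\cdot)$. In feature space, $g$ is the image of the damped feature vector of $x_0$ under a contraction. Hence $\|g\|_\omega^2\le2/\omega$ by (8). Deleting $x_1$ from the sample increases $v^\omega$ by

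$$\frac{g(x_1)^2}{\lambda+\mathcal C(x_1,x_1)}\le\frac{g(x_1)^2}{\lambda}.$$

The Efron–Stein inequality [23, Theorem 3.1] states that a function $X$ of independent variables satisfies $\operatorname{Var}X\le\sum_i\mathbb E(X-X_i)^2$ whenever $X_i$ does not depend on the $i$-th variable. We apply it conditionally on $x_0$. The conditional mean of $v^\omega$ is constant, and $x_1$ is independent of $g$. Therefore $\operatorname{Var}(v^\omega)\le\lambda^{-2}\,n\,\mathbb E\|g\|_4^4$, and (12) completes the proof. ∎

### B.2 An Equation for the Mean

The next lemma uses no assumption on the spectrum, so it also applies to $k^\omega$.

**Lemma B.2.** *Let $m=n+1$ and $\bar v=\mathbb Ev$. Then*

$$\Big|1-\frac\lambda{\bar v}-\sum_j\frac{\gamma_j}{\bar v+m\gamma_j}\Big|\le\frac1m+\frac{\sqrt{\operatorname{Var}v}}{\lambda}.$$

*Proof.* Let $R_+=(I+\lambda^{-1}\sum_{i=0}^n\phi_i\phi_i^\top)^{-1}$ and $S=\Sigma(\bar vI+m\Sigma)^{-1}$. The operator $S$ commutes with $\Sigma$ and satisfies $0\preceq S\preceq I/m$.

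The Sherman–Morrison formula gives $R_+\phi_0=\lambda R\phi_0/v$. Also $I-R_+=\lambda^{-1}\sum_{i=0}^nR_+\phi_i\phi_i^\top$. Taking the trace against $S$ and using exchangeability,

$$\operatorname{tr}S=\mathbb E\operatorname{tr}SR_++m\,\mathbb E\big[\phi_0^\top SR\phi_0/v\big].$$

On the other hand, $\Sigma/\bar v=S+m\Sigma S/\bar v$, and $\phi_0$ is independent of $R$. Hence

$$1-\frac\lambda{\bar v}=\frac{\mathbb E\operatorname{tr}\Sigma R}{\bar v}=\mathbb E\operatorname{tr}SR+m\,\mathbb E\big[\phi_0^\top SR\phi_0/\bar v\big].$$

Subtracting, the quantity to be bounded is the absolute value of

$$\mathbb E\operatorname{tr}S(R-R_+)+m\,\mathbb E\big[\phi_0^\top SR\phi_0\,(1/\bar v-1/v)\big].$$

The operator $R-R_+$ is positive, has rank at most one, and has norm at most one. The first term thus lies in $[0,1/m]$. For the second term, we have

$$|\phi_0^\top SR\phi_0|\le\sqrt v\,(\phi_0^\top SRS\phi_0)^{1/2},\qquad\mathbb E\,\phi_0^\top SRS\phi_0=\mathbb E\operatorname{tr}(RS\Sigma S)\le\bar v/m^2 .$$

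By Cauchy–Schwarz, its absolute value is at most $\big(\mathbb E[(v-\bar v)^2/(v\bar v)]\big)^{1/2}$. The lemma follows because $v\ge\lambda$ and $\bar v\ge\lambda$. ∎

### B.3 Removing the Damping

**Lemma B.3.** *For large $n$, all $\lambda>0$ and all $\omega\in(0,1]$,*

$$0\le\mathbb Ev-\mathbb Ev^\omega\le C\omega\,\frac{(1+\lambda)^4}{\lambda^2}.$$

*Proof.* For a positive operator $E$, we have $R-RER\preceq(R^{-1}+E)^{-1}\preceq R$. By (9),

$$0\le v-v^\omega\le\omega n\,\phi_0^\top R\Sigma R\phi_0 .$$

Draw one more independent point $x_{n+1}$, and put $\chi=\phi_0^\top R\phi_{n+1}$. The mean of the right side is $\omega n\,\mathbb E\chi^2$.

Let $\Omega$ be the inverse of $[k(x_i,x_j)]_{i,j=0}^{n+1}+\lambda I$, and let $\tilde v=\lambda+\phi_{n+1}^\top R\phi_{n+1}$. The block of $\Omega$ indexed by $\{0,n+1\}$ is the inverse of $\begin{pmatrix}v&\chi\\ \chi&\tilde v\end{pmatrix}$. Thus $|\chi|\le|\Omega_{0,n+1}|\,v\tilde v$. Using $2v^2\tilde v^2\le v^4+\tilde v^4$ and the symmetry between $x_0$ and $x_{n+1}$, we get $\mathbb E\chi^2\le\mathbb E[\Omega_{0,n+1}^2v^4]$.

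For $1\le i\le n+1$, let $v^{(i)}$ be $\lambda$ plus the posterior variance at $x_0$ given all of $x_1,\dots,x_{n+1}$ except $x_i$. Then $v^{(n+1)}=v$, and exchangeability gives

$$(n+1)\,\mathbb E\chi^2\le\mathbb E\sum_{i=1}^{n+1}\Omega_{0i}^2\,(v^{(i)})^4\le\lambda^{-2}\,\mathbb E\max_i\,(v^{(i)})^4,$$

where we used $\|\Omega\|\le1/\lambda$.

Split $x_1,\dots,x_{n+1}$ into two halves, and let $u^{\mathrm I}$ and $u^{\mathrm{II}}$ be the posterior variances at $x_0$ given each half. Deleting one point leaves one half intact, so $\max_iv^{(i)}\le\lambda+u^{\mathrm I}+u^{\mathrm{II}}$. Lemma A.1 completes the proof. ∎

### B.4 Proof of Proposition 3.5

Take $\omega=\varepsilon^4$ and $\lambda\in[\varepsilon,2/\varepsilon]$, and write $z=\mathbb Ev^\omega$. On this range, $(1+\lambda)^4/\lambda^2\le C\varepsilon^{-2}$. Lemmas A.1 and B.3 give

$$\lambda\le z\le C(1+\lambda),\qquad|\bar v_n(\lambda)-z|\le C\varepsilon^2. \tag{13}$$

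Apply Lemma B.2 to $k^\omega$. With $\theta=1+1/n+\omega z$, the sum in that lemma equals

$$\sum_j\frac{\gamma_j}{z+n\theta\gamma_j}=\theta^{-1}\Psi_n(z/\theta)=\theta^{-(1-1/\alpha)}z^{-1/\alpha}+o(1).$$

By (5) and (13), the error is uniform over the stated range of $\lambda$.

Let $F(s)=s-s^{1-1/\alpha}$. Multiply the inequality of Lemma B.2 by $z$, and use $0\le1-\theta^{-(1-1/\alpha)}\le\theta-1$. This gives

$$|F(z)-\lambda|\le\omega(1+z)^2+\frac{z\sqrt{\operatorname{Var}v^\omega}}\lambda+o(1).$$

The first term is at most $C\varepsilon^2$. By Lemma B.1, the second is at most

$$C\,\frac{1+\lambda}{\lambda^2}\cdot\frac{Qe^{-d/8}}{\omega^2}\le C\varepsilon^{-2}\varepsilon^{12}\varepsilon^{-8}=C\varepsilon^2 .$$

Hence $|F(z)-\lambda|\le C\varepsilon^2$ for large $n$. Choose $\varepsilon_0$ so that this bound is less than $\varepsilon$. Then $F(z)>0$, which forces $z>1$. On $[1,\infty)$ we have $F'\ge1/\alpha$, and $F(v_*(\lambda))=\lambda$. Therefore $|z-v_*(\lambda)|\le C\varepsilon^2$, and (13) proves the proposition. ∎

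## C Small Eigenvalue Proof

Let $m=n+1$. For a kernel $h$, let $T_h$ denote its integral operator on $L^2(\mathbb S^d)$. Constants written $C_r$ or $c_r$ depend only on $r$.

### C.1 Matrices with Small Entries

We use the matrix Rosenthal inequality [24, Corollary 7.4] in the following form. For i.i.d. bounded random vectors $a_1,\dots,a_m$ and an even integer $p\ge2$,

$$\mathbb E\operatorname{tr}\Big(\sum_{i=1}^ma_ia_i^\top\Big)^p\le C_p\Big(\operatorname{tr}\big(m\,\mathbb Ea_1a_1^\top\big)^p+m\,\mathbb E\|a_1\|^{2p}\Big). \tag{14}$$

The constant does not depend on the dimension. The inequality therefore extends to separable Hilbert spaces by finite-dimensional projection.

**Lemma C.1.** *Let $h$ be a symmetric measurable kernel such that*

$$\sup|h|\le\eta,\qquad m\sup_x\|h(x,\cdot)\|_2^2\le\eta^2,\qquad m\|T_h\|\le\eta.$$

*Let $\mathbf H$ be the matrix with zero diagonal and off-diagonal entries $h(x_i,x_j)$, $0\le i,j\le n$. Then $\mathbb E\operatorname{tr}\mathbf H^{4r}\le C_r\,m\,\eta^{4r}$ for every integer $r\ge1$.*

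*Proof.* Let $\Pi$ be the coordinate projection onto a uniformly random set of indices. Then $\mathbf H=4\,\mathbb E_\Pi[\Pi\mathbf H(I-\Pi)]$. For fixed $\Pi$, the nonzero block has the law of a submatrix of $\mathbf G=[h(x_i,x_j')]_{i,j=0}^n$, where $x_0',\dots,x_n'$ is an independent sample. Schatten norms are convex and do not increase on passing to submatrices. Hence

$$\mathbb E\operatorname{tr}\mathbf H^{4r}\le4^{4r}\,\mathbb E\operatorname{tr}(\mathbf G^\top\mathbf G)^{2r}.$$

Given the points $x_j'$, the rows $a_i$ of $\mathbf G$ are i.i.d. Apply (14) with $p=2r$, and then average over the $x_j'$. We bound the two resulting terms.

Given $x_i$, the quantity $\|a_i\|^2=\sum_jh(x_i,x_j')^2$ is a sum of i.i.d. terms in $[0,\eta^2]$, with total mean at most $\eta^2$. The scalar case of (14) gives $\mathbb E\|a_i\|^{4r}\le C_r\eta^{4r}$.

The matrix $m\,\mathbb E[a_ia_i^\top\mid x']$ is the Gram matrix of the i.i.d. functions $\sqrt m\,h(\cdot,x_j')\in L^2$. These have norm at most $\eta$ and second-moment operator $mT_h^2$. By (14) again, the expected trace of the $2r$-th power of this Gram matrix is at most

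$$C_r\big(\operatorname{tr}(m^2T_h^2)^{2r}+m\eta^{4r}\big)\le C_r\big(\eta^{4r-2}m^2\operatorname{tr}T_h^2+m\eta^{4r}\big)\le2C_r\,m\,\eta^{4r}.\qquad∎$$

### C.2 Small Clusters

Let $P_\ell=M_\ell^{-1}\sum_{j\le\ell}Z_j$. Then

$$P_\ell(x,x)=1,\qquad\|T_{P_\ell}\|=\|P_\ell(x,\cdot)\|_2^2=1/M_\ell . \tag{15}$$

**Lemma C.2.** *Let $d\ge2$ and $r\ge2$, and let $\ell$ be sufficiently large in terms of $d$ and $r$. Suppose that at most $r$ points $z_i\in\mathbb S^d$ have pairwise geodesic distances at least $td/\ell$, where $0<t\le1$. Then $[P_\ell(z_i,z_j)]\succeq c_rt^{2r}I$ for a constant $c_r>0$.*

*Proof.* Put $\ell'=\lfloor\ell/(rd)\rfloor$. For large $\ell$, we have $\ell'\ge\ell/(2rd)\ge1$. We also have $M_\ell\le5M_{\ell-r\ell'}$, because $(1-1/d)^{-d}\le4$.

Fix $i\ne j$, and let $\vartheta\in(0,\pi]$ be the distance between $z_i$ and $z_j$. Write $z_i=z_j\cos\vartheta+z_\perp\sin\vartheta$, where $z_\perp$ is a unit vector orthogonal to $z_j$. Define

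$$\zeta(x)=\langle x,z_j\rangle+\mathrm i\langle x,z_\perp\rangle,\qquad p=\min\{\ell',\lfloor\pi/\vartheta\rfloor\},\qquad q_{ij}(x)=\operatorname{Re}\frac{\zeta(x)^p-1}{e^{\mathrm ip\vartheta}-1}.$$

Then $t/(2r)\le p\vartheta\le\pi$. The polynomial $q_{ij}$ has degree at most $\ell'$, equals one at $z_i$, and vanishes at $z_j$. Since $|\zeta|\le1$ on the sphere,

$$|q_{ij}|\le\frac1{\sin(p\vartheta/2)}\le\frac{2\pi r}t .$$

Let $g_i=P_{\ell-r\ell'}(z_i,\cdot)\prod_{j\ne i}q_{ij}$. This polynomial has degree at most $\ell$ and satisfies $g_i(z_j)=\mathbf 1\{i=j\}$. By (15), $M_\ell\|g_i\|_2^2\le5(2\pi r/t)^{2r}$.

For a coefficient vector $a$, the reproducing property gives $a_i=M_\ell\langle g_i,\sum_ja_jP_\ell(z_j,\cdot)\rangle_{L^2}$. By Cauchy–Schwarz,

$$a_i^2\le M_\ell\|g_i\|_2^2\sum_{j,j'}a_ja_{j'}P_\ell(z_j,z_{j'}).$$

Summing over $i$ proves the lemma with $c_r^{-1}=5r(2\pi r)^{2r}$. ∎

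### C.3 Counting Eigenvalues

**Lemma C.3.** *For each integer $r\ge2$, there is $L_r\ge4$ with the following property. Let $d\ge32r^2$ and let $n$ be large. For every $\ell$ with $L:=M_\ell/m\ge L_r$, the expected number of eigenvalues of $\mathbf P=[P_\ell(x_i,x_j)]_{i,j=0}^n$ below $L^{-1/8}$ is at most $C_r\,mL^{-r/2}$.*

*Proof.* Since $M_\ell\ge m$, taking $n$ large makes all the degrees under consideration large. We may thus assume that Lemma C.2 applies and that $M_\ell\le3\ell^d/d!$.

Put $\eta=L^{-1/4}$. Join two distinct indices by an edge if $|P_\ell(x_i,x_j)|>\eta$. Write $\mathbf P=\mathbf D+\mathbf H$, where $\mathbf D$ contains the diagonal and the entries on edges. Then $\mathbf D$ is block diagonal along the connected components of this graph.

*Small entries.* The matrix $\mathbf H$ corresponds to the kernel $h=P_\ell\,\mathbf 1\{|P_\ell|\le\eta\}$. By (15), $m\|h(x,\cdot)\|_2^2\le1/L\le\eta^2$. Since $|P_\ell-h|\le P_\ell^2/\eta$, the Schur test gives

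$$m\|T_h\|\le\frac1L+m\sup_x\|(P_\ell-h)(x,\cdot)\|_1\le\frac1L+\frac1{\eta L}\le\eta .$$

By Lemma C.1, the expected number of eigenvalues of $\mathbf H$ of modulus greater than $L^{-1/8}=\eta^{1/2}$ is at most $C_r\,m\eta^{2r}=C_r\,mL^{-r/2}$.

*Large components.* Given one endpoint, an edge is present with probability at most $1/(\eta^2M_\ell)=L^{-1/2}/m$. A vertex in a component with more than $r$ vertices belongs to a tree with $r$ edges. There are at most $C_rm^r$ possible such trees through a given vertex. Integrating out one leaf at a time, each is present with probability at most $(L^{-1/2}/m)^r$. So the expected number of vertices in these components is at most $C_r\,mL^{-r/2}$.

*Close pairs.* Let $t=L^{-1/(32r)}$. Choose $L_r$ so that, for all $L\ge L_r$,

$$et\le t^{1/2},\qquad c_rL^{-1/16}\ge2L^{-1/8}+rL^{-1/4}.$$

A spherical cap of radius $\vartheta$ has measure at most $\vartheta^d$, because $\int_0^\vartheta\sin^{d-1}\le\vartheta^d/d$ and $\int_0^\pi\sin^{d-1}\ge2/d$. The probability that a given point has another within distance $td/\ell$ is therefore at most

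$$m(td/\ell)^d\le3t^dd^d/d!\le3(et)^d\le3L^{-d/(64r)}\le3L^{-r/2}.$$

*Conclusion.* Call a component good if it has at most $r$ vertices and its points are at pairwise distance at least $td/\ell$. By the last two steps, the expected number of vertices outside good components is at most $C_r\,mL^{-r/2}$.

On a good component, Lemma C.2 bounds the block of $\mathbf P$ from below by $c_rL^{-1/16}I$. The block of $\mathbf D$ differs from it by at most $r\eta$ in operator norm, so it is at least $2L^{-1/8}I$.

Consider the vectors that are supported on good components and lie in the spectral subspace of $\mathbf H$ for $[-L^{-1/8},L^{-1/8}]$. They satisfy $a^\top\mathbf Pa\ge L^{-1/8}\|a\|^2$, and they form a subspace of expected codimension at most $C_r\,mL^{-r/2}$. The Courant–Fischer theorem completes the proof. ∎

### C.4 Proof of Proposition 3.6

Take $r=\lceil14A\rceil$, so that $d\ge32r^2$. Since $M_{\ell+1}/M_\ell\to1$, for large $n$ every real $y\ge L_r$ admits a degree $\ell\ge\ell_0$ with $L=M_\ell/m\in[y,2y]$. By (4),

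$$K_+\succeq\Big(\min_{j\le\ell}\mu_j\Big)M_\ell\,\mathbf P\succeq Q^{-1}(M_\ell/n)^{1-\alpha}\,\mathbf P\succeq Q^{-1}(2L)^{1-A}\,\mathbf P .$$

Also $(2L)^{1-A}L^{-1/8}\ge(4y)^{-A}$. By Lemma C.3, the expected fraction of eigenvalues of $K_+$ below $Q^{-1}(4y)^{-A}$ is at most $Cy^{-7A}$.

Equivalently, for every $s\ge(4L_r)^A$, the expected fraction of eigenvalues of $K_+^{-1}$ above $Qs$ is at most $Cs^{-7}$. Integrating this tail gives $m^{-1}\mathbb E\operatorname{tr}K_+^{-6}\le CQ^6$. ∎

## D Gaussian Formula Proof

We prove Theorem 3.2. Throughout, $n$ is large.

*Regularity in the ridge.* By exchangeability and Proposition 3.6,

$$\mathbb E(\Theta^6)_{00}\le\min\{CQ^6,\lambda^{-6}\}.$$

Jensen's inequality for the spectral measure of $\Theta$ at $e_0$ gives $(\Theta^p)_{00}\le((\Theta^6)_{00})^{p/6}$ for $p\in\{2,3\}$. Using (7), Hölder's inequality and Lemma A.1, we obtain $V_n(0)\le CQ^2$ and

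$$\mathbb E|v''(\lambda)|\le2(\mathbb Ev^4)^{1/2}\big(\mathbb E(\Theta^6)_{00}\big)^{1/2}\le C(1+\lambda)^2\min\{Q^3,\lambda^{-3}\}\le CQ^3 .$$

By (7) and Tonelli's theorem, $V_n$ is nonincreasing and $CQ^3$-Lipschitz on $[0,\infty)$, and $\bar v_n'=1+V_n$.

The function $v_*$ is the inverse of $F(s)=s-s^{1-1/\alpha}$ on $[1,\infty)$. On this interval, $1/\alpha\le F'\le1$ and $0\le F''\le1$. Hence $v_*(\lambda)\ge1+\lambda$, and $V_*$ is nonincreasing and $A^3$-Lipschitz. By (2), we also have $0\le V_*(\lambda)\le A(1+\lambda)^{-1/A}$.

Let $\varepsilon=(Qe^{-d/8})^{1/12}$. We claim that

$$|\bar v_n(0)-1|+\sup_{\lambda\ge0}|V_n(\lambda)-V_*(\lambda)|\le CQ^3\varepsilon^{1/A}. \tag{16}$$

If $\varepsilon>\varepsilon_0$, this follows from $\bar v_n(0)\le C$, $V_n\le CQ^2$ and $V_*\le A$. So assume $\varepsilon\le\varepsilon_0$.

*Small and moderate ridge.* Let $0\le\lambda\le1/\varepsilon$. The interval $J=[\lambda+\varepsilon,\lambda+2\varepsilon]$ lies in $[\varepsilon,2/\varepsilon]$. Since $(\bar v_n-v_*)'=V_n-V_*$, Proposition 3.5 gives

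$$\Big|\frac1\varepsilon\int_J(V_n-V_*)\Big|\le C\varepsilon .$$

The Lipschitz bounds then give $|V_n(\lambda)-V_*(\lambda)|\le CQ^3\varepsilon$. Integrating this over $[0,\varepsilon]$ and applying Proposition 3.5 at $\varepsilon$ gives $|\bar v_n(0)-1|\le CQ^3\varepsilon^2$.

*Large ridge.* For $\lambda>1/\varepsilon$, monotonicity shows that both $V_n(\lambda)$ and $V_*(\lambda)$ lie between $0$ and

$$V_*(1/\varepsilon)+CQ^3\varepsilon\le CQ^3\varepsilon^{1/A}.$$

This proves (16).

Integrating (16) gives $|\bar v_n(\lambda)-v_*(\lambda)|\le CQ^3\varepsilon^{1/A}(1+\lambda)\le CQ^3\varepsilon^{1/A}v_*(\lambda)$. The theorem follows because $Q^3\varepsilon^{1/A}\le Q^4e^{-d/(96A)}$. ∎

## E Risk of the Interpolant

### E.1 Proof of Theorem 3.3

By (1) and Theorem 3.2, it suffices to show that the bias at $\lambda=0$ tends to zero. Let $a=(1,-w)$, and write the bias of a target $f$ as

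$$\mathcal E_n(f)=\mathbb E\Big(\sum_{i=0}^na_if(x_i)\Big)^2 .$$

On polynomials, this is a finite, rotation-invariant quadratic form. The spaces of spherical harmonics are irreducible and pairwise inequivalent representations of the orthogonal group. By Schur's lemma, every polynomial $f$ satisfies

$$\mathcal E_n(f)=\sum_\ell E_{n,\ell}\|f_\ell\|_2^2,\qquad E_{n,\ell}=\mathbb E\,a^\top\mathbf Z_\ell a,\qquad\mathbf Z_\ell=[Z_\ell(x_i,x_j)/N_\ell]_{i,j=0}^n .$$

The formula for $E_{n,\ell}$ follows by averaging over an orthonormal basis of the degree-$\ell$ harmonics. For general $f\in L^2$, a subsequence of the partial sums converges almost everywhere. Fatou's lemma then gives $\mathcal E_n(f)\le\sum_\ell E_{n,\ell}\|f_\ell\|_2^2$.

*Low degrees.* By (6) and Lemma A.1,

$$\sum_\ell\mu_\ell N_\ell E_{n,\ell}=\mathbb E\,a^\top K_+a=\bar v_n(0)\le C .$$

For fixed $\ell$, the normalized eigenvalue $\mu_\ell$ tends to infinity, so $E_{n,\ell}\to0$. If $\ell\ge\ell_0$ and $M_\ell\le n$, then (4) gives $\mu_\ell M_\ell\ge1/Q$. Since $M_\ell\le(1+\ell)N_\ell$, we get $E_{n,\ell}\le CQ(1+\ell)$.

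*High degrees.* Suppose $M_\ell>n$. Let $m=n+1$ and $\Delta=\operatorname{diag}(1/\Theta_{ii})$. By (6) and exchangeability,

$$E_{n,\ell}=m^{-1}\mathbb E\operatorname{tr}(\Delta\Theta\mathbf Z_\ell\Theta\Delta).$$

Write $\|X\|_{(p)}=(m^{-1}\mathbb E\operatorname{tr}|X|^p)^{1/p}$. Lemma A.1 gives $\|\Delta\|_{(12)}\le C$, and Proposition 3.6 gives $\|\Theta\|_{(6)}\le CQ$. Direct computation gives $\|\mathbf Z_\ell\|_{(2)}^2=1+n/N_\ell\le2+\ell$. By Hölder's inequality for Schatten norms,

$$E_{n,\ell}\le\|\Delta\|_{(12)}^2\,\|\Theta\|_{(6)}^2\,\|\mathbf Z_\ell\|_{(2)}\le CQ^2(2+\ell)^{1/2}.$$

Thus, for large $n$, we have $E_{n,\ell}\le CQ^2(1+\ell)$ for all $\ell$. Dominated convergence gives $\mathcal E_n(f^*)\to0$ for every $f^*\in H^{1/2}(\mathbb S^d)$. ∎

### E.2 Proof of Corollary 3.4

We use the eigenvalue asymptotics of Bietti and Bach [14, Theorem 1 and Corollaries 2 and 3], restated for $\mathbb S^d$. For each kernel in the corollary, the unnormalized eigenvalues satisfy

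$$\mu_\ell\sim\big(c_1+(-1)^\ell c_{-1}\big)\,c(d,\nu)\,\ell^{-d-2\nu}.$$

Here $\nu=1/2$ for the Laplace kernel and the NTK, and $\nu=3/2$ for the random-feature kernel. The numbers $c_{\pm1}$ are the leading singular coefficients of the kernel at $\langle x,y\rangle=\pm1$. They do not depend on $d$, and $|c_{-1}|<|c_1|$. For the Laplace kernel, $c_{-1}=0$.

It remains to check that no eigenvalue vanishes. Each of these kernels is a power series in $\langle x,y\rangle$ with nonnegative coefficients. The monomial $\langle x,y\rangle^p$ has a positive eigenvalue exactly at the degrees $\ell\le p$ with the parity of $p$. A zero at degree $\ell$ would therefore force zeros at $\ell+2,\ell+4,\dots$, contradicting the asymptotics.

So Assumption 3.1 holds with $\alpha=1+2\nu/d\le2$. The constant $B$ equals one for the Laplace kernel and otherwise depends only on the depth. Apply Theorem 3.3 with $A=2$, using $Q\le6B(d+3)$ and $d^4e^{-d/192}\le Ce^{-d/200}$. ∎

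### E.3 The Formula Is Not Exact on the Circle

Let $d=1$ and take the unnormalized eigenvalues $\mu_\ell=(1+\ell^2)^{-1}$. Then $\alpha=2$ and $V_*(0)=1$. The squared RKHS norm is $\|f\|_2^2+\|f'\|_2^2$, so the interpolant solves $f''=f$ between consecutive sample points.

Let $s$ and $t$ be the arc lengths from $x_0$ to its two neighbors. The only nonzero weights are $\sinh t/\sinh(s+t)$ and $\sinh s/\sinh(s+t)$. The ratio $U=s/(s+t)$ is uniform on $[0,1]$, and $s+t\to0$ in probability. By bounded convergence,

$$V_n(0)\longrightarrow\mathbb E\big[U^2+(1-U)^2\big]=\tfrac23 .$$

## F Notation Reference

| Notation | Description |
|---|---|
| $Z_\ell$, $N_\ell$ | Projection kernel and dimension of the degree-$\ell$ harmonics |
| $P_\ell$, $M_\ell$ | Normalized projection kernel and dimension of polynomials of degree at most $\ell$ |
| $\mu_\ell$, $\gamma_j$ | Kernel eigenvalues, by degree and in decreasing order |
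| $\alpha$, $A$ | Power-law exponent and its fixed upper bound |
| $B$, $Q$ | Bound on the even-to-odd ratio, and $6B\alpha/(\alpha-1)$ |
| $\tau_n$, $\lambda$ | Unit for the ridge, and the ridge in that unit |
| $V_n$, $V_*$ | Noise term and its Gaussian prediction |
| $\bar v_n$, $v_*$ | Normalized learning curve and its Gaussian prediction |
| $u_m$, $v$ | Posterior variance given $m$ points, and $\lambda+u_n$ |
| $K_+$, $\Theta$ | Gram matrix including the test point, and $(K_++\lambda I)^{-1}$ |
| $\omega$, $k^\omega$ | Damping parameter and damped kernel |
| $\delta_d$ | Gain from the sharp Sobolev inequality |
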